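# Envy-freeness and Equitability with Monetary Transfers and Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** With money and superadditive valuations, envy-freeness and equitability can be achieved together at no loss of welfare. We ask which mechanisms achieve them when agents may misreport. On every convex domain, a deterministic strategyproof and equitable mechanism maximizes, at almost every profile, social welfare plus a fixed bonus attached to the allocation. On the standard additive and superadditive domains, envy-freeness adds one condition: handing an agent's whole bundle to another agent never lowers the bonus. For $m$ superadditive goods and $n\le \mathrm{poly}(m)$ agents, the best welfare ratio of such mechanisms with polynomial communication is $\Theta(\min\{n,m/\log m\})$. If goods may be left unallocated, a randomized mechanism achieves ratio $\lceil\sqrt m\rceil$, is strategyproof in expectation, and is envy-free and equitable in every outcome. For chores with monotone subadditive costs, strategyproofness and equitability make any finite ratio require exponential communication, even with randomization.

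## 1. Introduction

Money makes strong fairness guarantees possible for indivisible items. Aziz (2020) showed that, under superadditive valuations, any allocation can be turned into an envy-free and equitable outcome without lowering welfare. Whole bundles are transferred between agents while this raises welfare, and payments then equalize the utilities. So every approximation algorithm for welfare can be made fair.

The procedure takes the valuations as given, and agents can gain by misreporting them. Groves payments remove this incentive when the allocation is exactly optimal, but exact optimization is intractable for superadditive valuations. We therefore ask: *which allocation rules can be made envy-free, equitable and strategyproof by the same payments, and how much welfare can the tractable ones deliver?*

**Contributions.** We first show that equitability determines the form of a deterministic strategyproof mechanism on every convex domain. At almost every profile, the mechanism maximizes welfare plus a bonus that does not depend on the reports (Theorem 1). This is the conclusion of Roberts' theorem, obtained with no assumption of efficiency, richness or non-bossiness.

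We then identify the envy-free mechanisms in this class. The result covers convex superadditive domains that contain all nonnegative, or all nonpositive, additive valuations. The necessary and sufficient condition is that Aziz's bundle transfers never lower the bonus (Theorem 2).

For superadditive goods that may be left unallocated, we give a randomized mechanism with ratio $\lceil\sqrt m\rceil$ that runs in polynomial time with value and demand queries. It is strategyproof in expectation, and every outcome is envy-free and equitable (Theorem 3). The exponent $1/2$ is optimal even without fairness or incentives.

Finally, we bound what strategyproof and equitable mechanisms can do with polynomial communication.

- For superadditive goods and polynomially many agents, the best deterministic ratio is $\Theta(\min\{n,m/\log m\})$. When $n=o(m/\log m)$, no deterministic mechanism beats giving everything to one agent (Theorem 4 and Corollary 2).
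- For chores with monotone subadditive costs, no finite ratio is possible, even with randomization (Theorem 5).

## 2. Related Work

Halpern and Shah (2019) studied which allocations payments can make envy-free, and Aziz (2020) added equitability. Hosseini et al. (2026) study relaxations of the two properties without money.

The closest work on incentives assumes exact welfare maximization, and so stays within the mechanisms of Groves (1973). Pápai (2003) studied envy-free Groves mechanisms for superadditive valuations, and Goko et al. (2021) bounded the subsidies they need. Yengin (2012) characterized the efficient strategyproof mechanisms that equalize utilities. Yengin (2017) characterized the envy-free and egalitarian-equivalent Groves mechanisms for subadditive costs. We drop efficiency, which corresponds to a constant bonus in our results.

Roberts (1979) proved that, on the unrestricted domain, strategyproof rules with at least three alternatives in their range are affine maximizers. This fails on restricted domains; see Mishra and Sen (2012). Versions for allocation problems assume a rich domain together with an independence condition (Lavi et al., 2003) or non-bossiness (Nath and Sen, 2015). Jehiel et al. (2008) relate affine maximizers to potentials, which align the agents' payoffs across all alternatives. Equitability constrains only the chosen outcome.

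Our Lemma 3 is related to a result of Bergqvist and Rullgård (2002) on planar subharmonic functions with finitely many gradients. We give a direct elementary proof.

A mechanism is *maximal in range* if it maximizes welfare over a fixed set of allocations. Building on Dobzinski and Nisan (2011) and Daniely et al. (2015), Qiu and Weinberg (2024) showed that the best ratio of such mechanisms for monotone valuations, with polynomial communication, is $\Theta(m/\log m)$. We use their upper bound. Our lower bound for goods follows the approach of these papers, embedding a two-party problem in the range, and Theorem 1 makes it apply to every deterministic strategyproof and equitable mechanism.

Nisan and Ronen (2007) showed that suboptimal truthful VCG-based mechanisms for cost minimization have unbounded ratio. Theorem 5 reaches this conclusion from equitability and allows randomization. Theorem 3 uses the method of Lavi and Swamy (2011), who implement a scaled optimum of a linear program as a lottery. The new ingredient is a program whose rounding is always fair.

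## 3. Setup

There is a set $N$ of $n\ge2$ agents and a set $T$ of $m\ge2$ items. Agent $i$ has a valuation $v_i:2^T\to\mathbb R$ with $v_i(\emptyset)=0$. It is *superadditive* if $v_i(A\cup B)\ge v_i(A)+v_i(B)$ for disjoint $A,B$, and *additive* if equality always holds. We write $\mathcal G$ for the nondecreasing superadditive valuations (goods) and $\mathcal C$ for the nonincreasing ones (chores). For chores, $-v_i$ is a monotone subadditive cost.

An *allocation* $X=(X_1,\dots,X_n)$ partitions $T$ into possibly empty bundles. Items may be left out only where we explicitly allow *disposal*. Let $SW_v(X)=\sum_i v_i(X_i)$ and $OPT(v)=\max_X SW_v(X)$. For $i\ne j$, the allocation $X^{j\to i}$ is obtained from $X$ by handing all of $X_j$ to agent $i$.

In an *outcome* $(X,p)$, agent $i$ has utility $v_i(X_i)-p_i$. The outcome is

- *equitable* if all utilities are equal;
- *envy-free* if $v_i(X_i)-p_i\ge v_i(X_j)-p_j$ for all $i,j$;
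- *fair* if it is both equitable and envy-free;
- *balanced* if $\sum_i p_i=0$.

A *domain* is a nonempty set of profiles $V=V_1\times\dots\times V_n$. It is *convex* if each $V_i$ is convex. Interior, differentiability and measure are taken relative to the affine hull of $V$.

A deterministic *mechanism* maps profiles to outcomes. It has one of the properties above if all its outcomes do. It is *strategyproof* if no agent ever gains by misreporting. A randomized mechanism returns a lottery over outcomes, with finite expected payments. It is *strategyproof in expectation* if no misreport raises an agent's expected utility.

A mechanism for goods has *ratio* $\rho$ if its expected welfare is always at least $OPT(v)/\rho$. For chores, its expected total cost must always be at most $\rho$ times the minimum.

Suppose a mechanism is strategyproof in expectation and gives all agents the same expected utility $U(v)$. An agent with valuation $v_i'$ could report $v_i$. So if $X$ is the allocation chosen at $v$, then

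$$U(v_i',v_{-i})\ \ge\ U(v)+\mathbb E\big[v_i'(X_i)-v_i(X_i)\big].\tag{1}$$

Hence $U$ is nondecreasing in each valuation. Applying (1) in both directions shows that $U$ is Lipschitz continuous.

## 4. Conditions for fairness with strategic agents

We begin with an observation that underlies the results of Aziz (2020).

**Lemma 1.** *An equitable outcome $(X,p)$ is envy-free if and only if $v_j(X_j)\ge v_i(X_j)$ for all $i,j$.*

*Proof.* By equitability, agent $i$'s utility equals $v_j(X_j)-p_j$. She values $j$'s outcome at $v_i(X_j)-p_j$. ∎

Aziz equalizes utilities with the Knaster payments $p_i=v_i(X_i)-SW_v(X)/n$, which can be manipulated.

**Example 1.** Two additive agents value an item at $10$ and $2$, and all other items at zero. Agent 1 receives the item and pays $5$. If she reports $4$, she still receives it and pays only $2$.

The remedy of Groves (1973) is to make each agent's utility the whole welfare. A *bonus* is a function $c$ from allocations to $\mathbb R\cup\{-\infty\}$ whose maximum $c^*$ is finite. Put

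$$U_c(v)=\max_X\big(SW_v(X)+c(X)\big).$$

A *team mechanism with bonus $c$* chooses a maximizer $X$ and charges $p_i=v_i(X_i)-U_c(v)$. We call $c$ *transfer-monotone* if $c(X^{j\to i})\ge c(X)$ for all $X$ and all $i\ne j$.

**Lemma 2.** *A team mechanism is strategyproof and equitable. If valuations are superadditive and the bonus is transfer-monotone, it is also envy-free.*

*Proof.* Every agent has utility $U_c(v)$. If an agent misreports and $Y$ is chosen, her true utility is $SW_v(Y)+c(Y)\le U_c(v)$.

Let $X$ be chosen at $v$, and let $i\ne j$. As $X$ is a maximizer and $c(X^{j\to i})\ge c(X)$, we have $SW_v(X)\ge SW_v(X^{j\to i})$. In Aziz's terminology, $X$ is transfer-stable. Therefore

$$v_i(X_i)+v_j(X_j)\ \ge\ v_i(X_i\cup X_j)\ \ge\ v_i(X_i)+v_i(X_j),$$

and Lemma 1 applies. ∎

We now prove the converse. Strategyproofness makes $U$ convex in each agent's valuation separately, and the main step is to obtain joint convexity. This step fails for lotteries. Suppose two agents value one disposable item at $a,b\in[0,1]$ and receive it for free with probabilities $b/2$ and $a/2$, respectively. Their common expected utility $ab/2$ is not convex. In a deterministic mechanism, however, only finitely many slopes can occur.

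**Lemma 3.** *Let $K$ and $K'$ be finite-dimensional convex sets, and let $g:K\times K'\to\mathbb R$ be continuous. Suppose that*

1. *each $g(x,\cdot)$ is convex, and*
2. *each $g(\cdot,y)$ is a maximum of finitely many affine functions, whose linear parts lie in a finite set independent of $y$.*

*Then $g$ is convex.*

*Proof.* Fix two points $(x,y)$ and $(x',y')$. For $s,t\in[0,1]$, put

$$h(s,t)=g\big((1-s)x+sx',\ (1-t)y+ty'\big).$$

Each $h(s,\cdot)$ is convex. Each $h(\cdot,t)$ is convex and piecewise linear, with slopes in a finite set $A$ independent of $t$. Choose $\gamma>0$ so that distinct members of $A$ differ by at least $\gamma$.

We first show that every $(s_0,t_0)\in(0,1)^2$ has a neighbourhood on which $h$ is bounded below by an affine function that agrees with it at $(s_0,t_0)$. Choose $\eta>0$ so that $h(\cdot,t_0)$ has constant slope $a$ on $[s_0,s_0+2\eta]$, and put $s_1=s_0+\eta$.

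By continuity, for $t$ near $t_0$ the difference quotients of $h(\cdot,t)$ on $[s_0,s_1]$ and $[s_1,s_1+\eta]$ both lie in $(a-\gamma,a+\gamma)$. The right derivative of $h(\cdot,t)$ at $s_1$ lies between these quotients and belongs to $A$. It therefore equals $a$.

Let $b$ be a subgradient of $h(s_1,\cdot)$ at $t_0$. For all $s$ and all $t$ near $t_0$,

$$\begin{aligned}
h(s,t)&\ge h(s_1,t)+a(s-s_1)\\
&\ge h(s_1,t_0)+b(t-t_0)+a(s-s_1)\\
&=h(s_0,t_0)+a(s-s_0)+b(t-t_0).
\end{aligned}$$

This is the required bound.

Now let $\psi(r)=h(r,r)-(1-r)h(0,0)-r\,h(1,1)$. We must show that $\psi\le0$ on $[0,1]$. If not, the smallest maximizer $r_0$ of $\psi$ lies in $(0,1)$. By the bound above, $\psi(r)\ge\psi(r_0)+\sigma(r-r_0)$ for some $\sigma$ and all $r$ near $r_0$. Maximality forces $\sigma=0$, so $\psi$ is constant near $r_0$. This contradicts the choice of $r_0$. ∎

We say that a mechanism is *essentially* a team mechanism with bonus $c$ if two conditions hold. Every agent has utility $U_c(v)$ at **every** profile, and the allocation maximizes $SW_v+c$ at **almost every** profile. We call the profiles where it maximizes this sum *regular*. They are dense in any convex domain.

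**Theorem 1.** *On a convex domain, with or without disposal, every deterministic strategyproof and equitable mechanism is essentially a team mechanism.*

*Proof.* Fix an agent $k$ and the reports $v_{-k}$. By strategyproofness, two reports that give $k$ the same bundle $S$ carry the same payment $\pi_S$. Moreover,

$$U(v_k,v_{-k})=\max_S\big(v_k(S)-\pi_S\big),$$

where $S$ ranges over the bundles she can obtain. The linear parts $v_k\mapsto v_k(S)$ belong to a fixed finite set.

In particular, $U$ is convex in $v_1$. If it is jointly convex in $(v_1,\dots,v_{k-1})$, apply Lemma 3 with $x=v_k$ and $y=(v_1,\dots,v_{k-1})$. This gives joint convexity in $(v_1,\dots,v_k)$. By induction, $U$ is convex on $V$.

Let $G$ be the set of interior profiles at which $U$ is differentiable. Since $U$ is convex, $G$ has full measure and is dense. Take $v\in G$, and let $X$ be the allocation chosen there. By (1), the derivative of $U$ with respect to $v_i$, in direction $w_i-v_i$, is $w_i(X_i)-v_i(X_i)$. Summing over the agents and using joint convexity gives

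$$U(w)\ \ge\ U(v)+SW_w(X)-SW_v(X)\qquad\text{for all }w\in V.$$

Thus $v$ minimizes $w\mapsto U(w)-SW_w(X)$ over $V$. Define $c(X)$ to be this minimum whenever $X$ is chosen somewhere in $G$. Put $c(X)=-\infty$ otherwise.

Then $U\ge U_c$ on $V$. At every $v\in G$, the chosen allocation $X$ satisfies $SW_v(X)+c(X)=U(v)$. So it is a maximizer, and $U(v)=U_c(v)$. By continuity, $U=U_c$ everywhere. ∎

The theorem shows that the failure in Example 1 cannot be repaired with balanced payments.

**Corollary 1.** *On a convex domain, a deterministic strategyproof, equitable and balanced mechanism has the same welfare at every profile.*

*Proof.* Balance gives $nU(v)=SW_v(X)$ for the chosen $X$. At a regular profile we also have $U(v)=SW_v(X)+c(X)$, so $U(v)=-c(X)/(n-1)$. A continuous function on a convex set that takes finitely many values on a dense subset is constant. Hence $U$ is constant, and so is the welfare $nU$. ∎

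Next we determine what envy-freeness requires of the bonus. Call a set $D$ of valuations *standard* if it is convex, its members are superadditive, and it contains all nonnegative or all nonpositive additive valuations. Examples are $\mathcal G$, $\mathcal C$, the set of all superadditive valuations, and the additive members of any of these.

**Lemma 4.** *Let $D$ be standard. If an envy-free mechanism on $D^n$ is essentially a team mechanism with bonus $c$, then $c$ is transfer-monotone.*

*Proof.* Fix $i\ne j$ and an allocation $X$ with $c(X)>-\infty$. Consider the allocations obtained from $X$ by moving a possibly empty subset of $X_j$ to $i$. Among those with the largest bonus, let $Y$ move the most items. If $Y_j=\emptyset$, then $c(X^{j\to i})=c(Y)\ge c(X)$, as required.

Suppose that $Y_j\neq\emptyset$. By the choice of $Y$, there is $\delta>0$ such that moving any nonempty part of $Y_j$ to $i$ lowers the bonus by at least $\delta$. Choose $0<\varepsilon<\delta/m$ and $L>c^*-c(Y)+m\varepsilon$. Define an additive profile $v$ as follows:

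- every agent $k$ values each item of $Y_k$ at $L$;
- agent $i$ values each item of $Y_j$ at $L+\varepsilon$;
- all other item values are zero.

Let $Z\ne Y$. If $Z$ gives every item to an agent who values it positively, then $Z$ moves a nonempty part of $Y_j$ to $i$ and changes nothing else. It gains at most $m\varepsilon$ in welfare and loses at least $\delta$ in bonus. Otherwise, $Z$ loses at least $L-m\varepsilon$ in welfare and gains at most $c^*-c(Y)$ in bonus.

So $Y$ is the unique maximizer of $SW_v+c$, and $v_i(Y_j)>v_j(Y_j)$. Both facts survive subtracting $L+\varepsilon$ from every item value. We may therefore assume that $v\in D^n$.

Both facts also hold at all profiles close enough to $v$, including a regular one. There the mechanism chooses $Y$, and $i$ envies $j$ by Lemma 1. This is a contradiction. ∎

**Theorem 2.** *Let $D$ be standard. On the domain $D^n$:*

1. *every team mechanism with a transfer-monotone bonus is strategyproof and fair;*
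2. *every deterministic strategyproof and fair mechanism is essentially a team mechanism with a transfer-monotone bonus.*

*Proof.* The first part is Lemma 2. The second follows from Theorem 1 and Lemma 4. ∎

The description is especially simple when $n>m$. Some agent then always has an empty bundle. Transfers to such an agent are reversible, and they generate all reassignments of the bundles. So the bonus depends only on how $T$ is split. In effect, the mechanism fixes a fee for each partition, with coarser partitions costing no more. It chooses the best partition net of the fee and gives each part to an agent who values it most.

## 5. A randomized algorithm for goods

In this section the domain is $\mathcal G^n$ and disposal is allowed. Consider the following program, with a variable $x_{i,S}\ge0$ for each agent $i$ and nonempty bundle $S$:

$$LP(v)=\max\sum_{i,S}x_{i,S}\,v_i(S)\qquad\text{subject to}\qquad\sum_i\sum_{S\ni t}x_{i,S}\le1\quad\text{for all }t\in T.$$

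Clearly $LP(v)\ge OPT(v)$. We have omitted the usual constraints $\sum_Sx_{i,S}\le1$, because they can force a bundle onto an agent who does not value it most. Superadditivity lets us round without them.

**Lemma 5.** *Among the optimal solutions, let $x$ minimize the mass $\sum_{i,S}x_{i,S}$.*

1. *If $x_{i,S}>0$, then $v_i(S)\ge v_k(S)$ for all $k$.*
2. *If $x_{i,S}>0$ and $x_{i,S'}>0$, then $S\cap S'\ne\emptyset$.*

*Proof.* If $v_k(S)>v_i(S)$, moving weight from $(i,S)$ to $(k,S)$ preserves feasibility and raises the objective. This proves the first part.

For the second, suppose that $S$ and $S'$ are disjoint. Subtract a small $\varepsilon>0$ from $x_{i,S}$ and $x_{i,S'}$, and add $\varepsilon$ to $x_{i,S\cup S'}$. The load on each item is unchanged, and by superadditivity the objective does not fall. The mass falls by $\varepsilon$, a contradiction. ∎

**Lemma 6.** *Let $x$ be as in Lemma 5, and let $\alpha=\lceil\sqrt m\rceil$. There is a lottery over allocations with $\Pr[X_i=S]=x_{i,S}/\alpha$ for all $i$ and nonempty $S$. It can be computed in time polynomial in the size of $x$, given as a list of its nonzero entries.*

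*Proof.* Process the pairs $(i,S)$ with $x_{i,S}>0$ in order of nonincreasing $|S|$. Give each pair a set $I_{i,S}\subseteq[0,\alpha)$ of length $x_{i,S}$. Use the leftmost points not assigned to an earlier pair whose bundle meets $S$.

To see that there is room, let $W$ be the total weight of the current pair and those earlier pairs. Each of their bundles contains an item of $S$, so $W\le|S|$. Each has at least $|S|$ items, so summing all the item constraints gives $W|S|\le m$. Hence $W\le\sqrt m\le\alpha$. Each step creates at most one new interval endpoint, so the construction takes polynomial time.

Draw $\theta$ uniformly from $[0,\alpha)$, and give $S$ to $i$ whenever $\theta\in I_{i,S}$. The selected bundles are pairwise disjoint. By the second part of Lemma 5, they go to distinct agents. Thus $X_i=S$ exactly when $\theta\in I_{i,S}$. ∎

> **Algorithm 1: A fair mechanism that is strategyproof in expectation**
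>
> 1. Compute an optimal solution $x$ of the program with the least mass.
> 2. Draw an allocation $X$ from the lottery of Lemma 6.
> 3. Set $p_i=-\sum_{j\ne i}v_j(X_j)$ for each agent $i$, and return $(X,p)$.

A *value query* returns $v_i(S)$. A *demand query* at item prices $q\ge0$ returns a bundle maximizing $v_i(S)-q(S)$.

**Theorem 3.** *On $\mathcal G^n$ with disposal, Algorithm 1*

1. *always returns a fair outcome in which no agent pays money,*
2. *is strategyproof in expectation, and*
3. *has ratio $\lceil\sqrt m\rceil$.*

*For rational valuations with value and demand queries, its lottery can be computed in time polynomial in $n$, $m$ and the bit length of the values.*

*Proof.* Every $p_i$ is nonpositive, and every agent has utility $SW_v(X)$. Each bundle goes to an agent who values it most, by Lemma 5. So the outcome is fair by Lemma 1. The expected welfare is $LP(v)/\alpha\ge OPT(v)/\alpha$.

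Suppose that one agent misreports and the algorithm computes $x'$. By Lemma 6, her true expected utility is $\frac1\alpha\sum_{k,S}x'_{k,S}v_k(S)$. The feasible region does not depend on the reports. So this is at most $LP(v)/\alpha$, which she obtains by reporting truthfully.

It remains to implement the first step. The dual program has constraints $q(S)\ge v_i(S)$ with $q\ge0$, which demand queries separate. This yields $LP(v)$.

We then minimize the mass subject to the item constraints and $\sum_{i,S} x_{i,S}v_i(S)\ge LP(v)$. The dual constraints are now $\lambda v_i(S)-q(S)\le1$, with $\lambda,q\ge0$. They hold automatically if $\lambda=0$. Otherwise, demand queries at prices $q/\lambda$ separate them. For both programs, the ellipsoid method gives an optimal primal solution of polynomial support in polynomial time (Grötschel et al., 1988). ∎

The exponent cannot be improved. Nisan (2002) considered $n=\lfloor m^{1/2-\varepsilon}\rfloor$ agents with monotone $0/1$ valuations, for any fixed $0<\varepsilon<1/2$. He showed that distinguishing $OPT=1$ from $OPT=n$ needs superpolynomial communication, even with randomization. Add one new item per agent, without which she values every bundle at zero. This makes the valuations superadditive and preserves $OPT$.

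## 6. Minimal communication to achieve fairness

We use the standard communication model. Each agent knows only her own valuation, and the transcript determines the allocation and the payments. The cost is the worst-case number of bits. The ratio must hold on the whole domain, but our lower bounds count communication only on profiles with small integer values. Neither bound assumes envy-freeness.

**Theorem 4.** *Let $r$ be an integer with $2\le r\le\min\{n,m/2\}$, and let $s=\lfloor m/r\rfloor-1$. On $\mathcal G^n$, with or without disposal, a deterministic strategyproof and equitable mechanism with ratio $\rho<r$ needs at least $\binom{2s}{s}\big/\binom r2$ bits of communication on $0/1$ valuations.*

*Proof.* Let $c$ be the bonus given by Theorem 1. Fix items $d_1,\dots,d_r$ and a set $Q$ of $rs$ other items.

For an ordered partition $P=(P_1,\dots,P_r)$ of $Q$ into sets of size $s$, define a profile $v^P$. Agent $k\le r$ has value $1$ for bundles containing $P_k\cup\{d_k\}$, and all other values are zero. Then $OPT(v^P)=r$. Call an agent *satisfied* if she receives value $1$.

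*Step 1: some allocation $X^P$ with bonus $c^*$ satisfies two agents at $v^P$.* Choose $\varepsilon>0$ so small that every maximizer of $SW_{\varepsilon v^P}+c$ has bonus $c^*$. Take regular profiles converging to $\varepsilon v^P$, and pass to a subsequence on which the same allocation $X^P$ is chosen. In the limit, $X^P$ is a maximizer at $\varepsilon v^P$. Its welfare there is at least $\varepsilon r/\rho>\varepsilon$, as required.

*Step 2: averaging.* Some pair $i<j$ is satisfied by $X^P$ for at least a $1/\binom r2$ fraction of the partitions. Group the partitions by $(P_k)_{k\ne i,j}$. Each group has $\binom{2s}s$ members, and one group attains at least the same fraction.

We obtain a set $Z\subseteq Q$ of size $2s$ and a family $\mathcal L$ of at least $\binom{2s}s/\binom r2$ subsets of $Z$ of size $s$. For each $A\in\mathcal L$, some allocation with bonus $c^*$ gives $i$ a superset of $A\cup\{d_i\}$ and gives $j$ a superset of $(Z\setminus A)\cup\{d_j\}$.

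*Step 3: counting transcripts.* For $\mathcal F\subseteq\mathcal L$, define $0/1$ valuations by

$$\begin{aligned}
a_{\mathcal F}(S)=1&\iff S\supseteq A\cup\{d_i\}\text{ for some }A\in\mathcal F,\\
b_{\mathcal F}(S)=1&\iff S\supseteq (Z\setminus A)\cup\{d_j\}\text{ for some }A\in\mathcal L\setminus\mathcal F.
\end{aligned}$$

Each is monotone and never gives positive value to two disjoint bundles, so each belongs to $\mathcal G$. Write $(a_{\mathcal F},b_{\mathcal F'})$ for the profile in which $i$ and $j$ have these valuations and all other agents have the zero valuation.

At $(a_{\mathcal F},b_{\mathcal F})$ the two agents cannot both be satisfied, since $A$ and $Z\setminus A'$ are disjoint only if $A=A'$. Hence $U\le c^*+1$ there. If $\mathcal F\not\subseteq\mathcal F'$, Step 2 gives $U\ge c^*+2$ at $(a_{\mathcal F},b_{\mathcal F'})$.

Suppose that $(a_{\mathcal F},b_{\mathcal F})$ and $(a_{\mathcal F'},b_{\mathcal F'})$ have the same transcript for distinct families, labelled so that $\mathcal F\not\subseteq\mathcal F'$. By the rectangle property of protocols, $(a_{\mathcal F},b_{\mathcal F'})$ has that transcript too. Agent $i$ then has the same valuation and the same outcome at $(a_{\mathcal F},b_{\mathcal F})$ and $(a_{\mathcal F},b_{\mathcal F'})$. Her utilities at these profiles differ, a contradiction.

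So there are at least $2^{|\mathcal L|}$ transcripts, which requires $|\mathcal L|$ bits. ∎

**Corollary 2.** *Let $n$ be polynomially bounded in $m$. On $\mathcal G^n$, the best ratio of a deterministic strategyproof and fair mechanism with polynomial communication is $\Theta(\min\{n,m/\log m\})$. If $n=o(m/\log m)$, it is exactly $n$ for large $m$.*

*Proof.* Suppose that at most $m^k$ bits are used on $0/1$ valuations. For large $m$, take

$$r=\min\Big\{n,\ \Big\lfloor \frac{m}{(k+3)\log_2m}\Big\rfloor\Big\}.$$

Then $\binom{2s}s\ge2^s\ge m^{k+3}/4$, so the bound of Theorem 4 exceeds $m^k$. The ratio is therefore at least $r$.

For the upper bound we use Qiu and Weinberg (2024, Lemma 3.3 and the proof of Theorem 3.4). They give polynomially many partitions of $T$, each into $O(\log m)$ chunks, with the following property. For monotone valuations, the best allocation that keeps the chunks of some listed partition intact has ratio $O(m/\log m)$.

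Put $c=0$ on these allocations and $c=-\infty$ elsewhere. A bundle transfer splits no chunk, so $c$ is transfer-monotone. The team mechanism is strategyproof and fair by Lemma 2, and it needs only polynomially many value queries. It can give $T$ to any agent, so its ratio is also at most $n$. ∎

For chores, the greedy set cover algorithm has ratio $1+\ln m$ with polynomial communication (see Nisan, 2002), and Aziz's procedure makes its output fair. With incentives, no finite ratio survives.

**Theorem 5.** *Consider a possibly randomized mechanism on $\mathcal C^n$ that is strategyproof in expectation, gives all agents equal expected utility, and has a finite ratio $\rho$. Then*

1. *$U(v)=OPT(v)+U(0)$ at every profile;*
2. *at almost every profile, its allocation is optimal with probability one;*
3. *it needs $\Omega(2^m)$ bits of communication on integer costs of size $O(m)$.*

*Proof.* Fix $v$ and an optimal allocation $Y$, and put $z_i(S)=-|S\setminus Y_i|$. At a profile $(\lambda_1z_1,\dots,\lambda_nz_n)$ with all $\lambda_i>0$, the only allocation of cost zero is $Y$. Since the ratio is finite, $Y$ is chosen with probability one. By (1), $U$ is constant on these profiles. By continuity, the constant is $U(0)$.

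For large $M$, move from the profile $Mz$ to $Mz+v$ one agent at a time. At each profile on the way, $Y$ costs at most $|OPT(v)|$ and every other allocation costs at least $M$. So $Y$ is chosen with probability at least $1-\rho|OPT(v)|/M$.

By (1), the step for agent $i$ changes $U$ by at least $v_i(Y_i)-O(1/M)$. As $U$ is nondecreasing,

$$U(v)\ \ge\ U(Mz+v)\ \ge\ U(0)+OPT(v)-O(1/M).$$

Letting $M\to\infty$ proves one inequality in the first part.

For the other, note that the cone $\mathcal C$ is full-dimensional. Indeed, the cost $1+|S|$ on nonempty bundles is strictly monotone and strictly subadditive. The Lipschitz function $U$ is differentiable almost everywhere. At an interior point $w$ of differentiability, (1) gives

$$\nabla U(w)\cdot v=\mathbb E[SW_v(X)]\le OPT(v),\tag{2}$$

where $X$ is the allocation chosen at $w$. By Fubini's theorem, for almost every $v$ this holds at $w=\lambda v$ for almost every $\lambda\in(0,1)$. Integrating over $\lambda$ gives $U(v)-U(0)\le OPT(v)$, and continuity extends this to all $v$.

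For the second part, take $w=v$ in (2). The first part and the homogeneity of $OPT$ give $\nabla U(v)\cdot v=OPT(v)$. So the expected welfare is optimal, and the allocation is optimal with probability one.

For the third part, fix an item $d$. Let $\mathcal L$ consist of the $2^{m-1}-1$ proper subsets of $T$ that contain $d$. Given $\mathcal F,\mathcal F'\subseteq\mathcal L$, define *base costs* as follows:

- agent 1 has base cost $1$ for members of $\mathcal F$;
- agent 2 has base cost $1$ for complements of members of $\mathcal F'$;
- every agent has base cost $3$ for $T$ and $0$ for $\emptyset$;
- all other base costs are $2$.

Base costs are subadditive. Two disjoint nonempty bundles cost at least $2$ together. If they cover $T$, exactly one contains $d$, so they cost at least $3$ together.

Let the actual cost of $S$ be its base cost plus $2|S|$. These costs are subadditive, and every marginal cost is at least $1$. An allocation has total cost $2m+2$ if it gives some $A\in\mathcal F\cap\mathcal F'$ to agent 1 and the rest to agent 2. Every other allocation costs at least $2m+3$.

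Suppose that $|\mathcal F\cap\mathcal F'|=1$, and let $Y$ be the unique optimal allocation. For any one agent $i$, replace $v_i$ by

$$v_i'(S)=v_i(S)+|S\setminus Y_i|/m.$$

The new valuation lies in $\mathcal C$, and $OPT$ is unchanged. By the first part, $U$ is unchanged too. Inequality (1) now gives $\mathbb E|X_i\setminus Y_i|=0$ for the allocation $X$ chosen at $v$. This holds for every $i$, so $X=Y$ with probability one.

Agents 1 and 2 can therefore distinguish $|\mathcal F\cap\mathcal F'|=1$ from $\mathcal F\cap\mathcal F'=\emptyset$. They run the mechanism, and each announces whether her bundle has base cost $1$. This promise version of set disjointness requires $\Omega(|\mathcal L|)$ bits, even for randomized protocols (Razborov, 1992). ∎

## 7. Conclusions

Without incentives, bundle transfers can repair an allocation after it has been computed. With incentives, a deterministic fair mechanism must build those transfers into an objective that it optimizes exactly. Table 1 summarizes the consequences for approximation.

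| Incentive requirement | Goods ($\mathcal G$) | Chores ($\mathcal C$) |
|---|---|---|
| None (greedy algorithms and Aziz, 2020) | $O(\sqrt m)$ | $O(\log m)$ |
| Strategyproof in expectation | at most $\lceil\sqrt m\rceil$, with disposal | no finite ratio |
| Deterministic and strategyproof | $\Theta(\min\{n,m/\log m\})$ | no finite ratio |

*Table 1: Ratios of fair mechanisms with polynomial communication, for $n$ polynomially bounded in $m$.*

Algorithm 1 relies on disposal. We leave open whether its guarantees can be met when every good must be allocated.

## References

- Aziz, H., 2020. Achieving envy-freeness and equitability with monetary transfers. arXiv:2003.08125; AAAI 2021.
- Bergqvist, T., Rullgård, H., 2002. On polynomial eigenfunctions for a class of differential operators. *Mathematical Research Letters* 9.
- Daniely, A., Schapira, M., Shahaf, G., 2015. Inapproximability of truthful mechanisms via generalizations of the VC dimension. STOC.
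- Dobzinski, S., Nisan, N., 2011. Limitations of VCG-based mechanisms. *Combinatorica* 31.
- Goko, H., Igarashi, A., Kawase, Y., Makino, K., Sumita, H., Tamura, A., Yokoi, Y., Yokoo, M., 2021. Fair and truthful mechanism with limited subsidy. arXiv:2105.01801.
- Grötschel, M., Lovász, L., Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Groves, T., 1973. Incentives in teams. *Econometrica* 41.
- Halpern, D., Shah, N., 2019. Fair division with subsidy. SAGT.
- Hosseini, H., Pathak, S., Xia, L., Zhang, C., 2026. Simultaneous envy-free and equitability guarantees. arXiv:2608.26410.
- Jehiel, P., Meyer-ter-Vehn, M., Moldovanu, B., 2008. Ex-post implementation and preference aggregation via potentials. *Economic Theory* 37.
- Lavi, R., Mu'alem, A., Nisan, N., 2003. Towards a characterization of truthful combinatorial auctions. FOCS.
- Lavi, R., Swamy, C., 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58.
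- Mishra, D., Sen, A., 2012. Roberts' theorem with neutrality: A social welfare ordering approach. *Games and Economic Behavior* 75.
- Nath, S., Sen, A., 2015. Affine maximizers in domains with selfish valuations. *ACM Transactions on Economics and Computation* 3.
- Nisan, N., 2002. The communication complexity of approximate set packing and covering. ICALP.
- Nisan, N., Ronen, A., 2007. Computationally feasible VCG mechanisms. *Journal of Artificial Intelligence Research* 29.
- Pápai, S., 2003. Groves sealed bid auctions of heterogeneous objects with fair prices. *Social Choice and Welfare* 20.
- Qiu, F. V., Weinberg, S. M., 2024. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. arXiv:2404.00831.
- Razborov, A. A., 1992. On the distributional complexity of disjointness. *Theoretical Computer Science* 106.
- Roberts, K., 1979. The characterization of implementable choice rules. In: *Aggregation and Revelation of Preferences*. North-Holland.
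- Yengin, D., 2012. Characterizing welfare-egalitarian mechanisms with solidarity when valuations are private information. *The B.E. Journal of Theoretical Economics* 12.
- Yengin, D., 2017. No-envy and egalitarian-equivalence under multi-object-demand for heterogeneous objects. *Social Choice and Welfare* 48.
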